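# The Harm of Partial Altruism Compounds on Series-Parallel Networks with Reserved Roads

Claude

*Autonomous unpublished manuscript*

**Abstract.** When part of the traffic in a network routes by marginal social cost and the rest routes selfishly, congestion can be worse than if everyone were selfish. The worst-case ratio of the two costs is the *perversity index*. We ask whether this harm can compound, with each type passing it back, enlarged, to the other. We study two-terminal series-parallel networks in which each type may use every path within its own set of roads. For convex latency functions with marginal-cost ratio at most $\gamma$, and any fixed minority share $r\in(0,1/2]$, we prove that the perversity index is $\exp\big((u/2+o(1))\sqrt{\gamma\ln\gamma}\big)$ as $\gamma\to\infty$, where $u>0$ solves $\cosh u-u\sinh u=1-2r$. For polynomials of large degree $p$ with nonnegative coefficients, it is $\exp\big(\Theta(\sqrt{pr\ln(1/r)})\big)$. These results refute a linear bound stated by Brown (2020) for a class that contains these games. Linear growth does hold when one type's road set contains the other's.

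## 1 Introduction

Automated vehicles can be programmed to account for the delay that they impose on others. If all traffic did so, every equilibrium would be optimal. In practice such vehicles will share a network with selfish drivers, and the two groups may not have the same roads: some lanes will be reserved for automated vehicles, and some streets will be closed to them.

Brown [4] showed that unequal access can make altruism harmful on just three parallel links. The altruists leave a steep link for a slow detour, and selfish drivers take their place. If marginal cost is at most $\gamma$ times latency and the smaller type has mass $r$, total latency can rise by a factor of $1+r(\gamma-1)$. The main theorem of [4] asserts that nothing worse happens on any series-parallel network.

In that example the harm stops with the altruists. We ask: *can they hand it back?* Displaced altruists might crowd a road that selfish drivers need. Those drivers might move to a steep road, whose marginal cost then displaces further altruists. Can this continue, and if so, what ends it?

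We answer this for series-parallel networks in which each type may use all paths within its own set of edges. For a fixed mix of the two types, we show the following.

1. For convex latency functions, the logarithm of the perversity index is asymptotic to an explicit multiple of $\sqrt{\gamma\ln\gamma}$ (Theorem 1). The multiple is largest at an even split.
2. For polynomial latency functions of large degree $p$, the logarithm has order $\sqrt{pr\ln(1/r)}$ (Theorem 2).
3. For each fixed $n$, a graph with $6n+1$ edges already has perversity $\Omega(\gamma^{n-1})$. If the two road sets are nested, the worst case is $\Theta(\gamma)$ (Proposition 1).

Theorem 1 of [4] is therefore false as stated. Section 3 gives a six-edge counterexample that can be checked by hand.

## 2 Model and Related Work

### 2.1 Routing Problem

A *series-parallel network* is a directed two-terminal multigraph built from single edges by series and parallel composition. A unit of traffic travels from its origin to its destination. A mass $r^{\rm s}\in(0,1)$ is selfish and the remaining mass $r^{\rm a}=1-r^{\rm s}$ is altruistic. We write $r=\min\{r^{\rm s},r^{\rm a}\}$.

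Each type $y\in\{{\rm s},{\rm a}\}$ has a *road set* $E^y$ of edges that contains an origin-destination path. The type may use every such path inside $E^y$.

Edge $e$ has a nondecreasing, convex, continuously differentiable latency function $\ell_e:[0,1]\to[0,\infty)$. Its marginal cost is $\ell^{\rm mc}_e(z)=\ell_e(z)+z\ell_e'(z)$. A flow with edge loads $x_e$ has total latency $\mathcal L(x)=\sum_e x_e\ell_e(x_e)$.

Let $\mathcal G(\gamma)$ be the class of these problems with $\ell_e^{\rm mc}\le\gamma\ell_e$ on every edge. Throughout, $\gamma\ge2$ and $p=\gamma-1$. For integer $p$, let $\mathcal G^p\subseteq\mathcal G(\gamma)$ be the subclass whose latencies are polynomials of degree at most $p$ with nonnegative coefficients.

The model of [4] lets each type have an arbitrary set of paths. Our lower bounds hold in that model too, but our upper bounds are not claimed for it. With arbitrary path sets the series-parallel assumption has no force, since a chain of two-edge blocks, one block per resource, represents any two-type congestion game.

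### 2.2 Heterogeneous Routing Game

In a *Nash flow* $x$, selfish traffic uses only accessible paths of least latency, and altruistic traffic uses only accessible paths of least marginal cost. In the *homogenized* game, both types keep their road sets and both minimize latency. We write $\bar x$ for a Nash flow of the homogenized game. All such flows minimize the potential $\sum_e\int_0^{x_e}\ell_e$ and have the same total latency [2].

### 2.3 Performance Metrics: Perversity Index and Price of Anarchy

For a class $\mathcal G$, define
$$\mathrm{PI}(\mathcal G,r^{\rm s})=\sup\frac{\mathcal L(x)}{\mathcal L(\bar x)} .$$
The supremum is over problems in $\mathcal G$ with selfish mass $r^{\rm s}$ and $\mathcal L(\bar x)>0$, and over their Nash flows $x$. The price of anarchy $\mathrm{PoA}(\mathcal G,r^{\rm s})$ has the optimal feasible total latency in the denominator instead.

### 2.4 Related Work

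**Altruism in Congestion Games.** Chen et al. [6] bound the price of anarchy under heterogeneous altruism on parallel links. The perversity index is due to Brown and Marden [5]. The closest work to ours is [4], whose three-link example forms part of our counterexample. Hill and Brown [9] study series-parallel networks on which everyone may use every path, and report that altruism cannot hurt there. Yi and Wei [14] give sufficient conditions for altruism to help or hurt on a given network.

**Biased Costs and Approximate Equilibria.** Kleer and Schäfer [10] give tight bounds for biased heterogeneous populations that share one series-parallel network. Meir and Parkes [11] allow different access. They bound a type's cost by its cost when all traffic adopts both its behavior and its roads, which is a different benchmark from $\bar x$.

A Nash flow in $\mathcal G^p$ is also a $p$-approximate selfish equilibrium. The bounds of Christodoulou et al. [8], which Cheng and Jiang [7] refine for comparison with exact equilibria, then give $\mathrm{PI}\le(p+1)^{p+1}$. Theorem 2 lowers the logarithm of this bound from order $p\ln p$ to order $\sqrt p$ in our setting.

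**Restricted Access.** Type-specific edge sets are the model of Acemoglu et al. [1], in which all types are selfish. Our inductions over the series-parallel decomposition follow the style of [1,12]. Certifying a bound by linear inequalities is familiar from the primal-dual method [3]. Here we need a long sequence of inequalities, each valid only where both types' costs are large.

## 3 Contribution: The Harm of Altruism Compounds

We begin with a network in which the harm is handed back once.

**Example 1.** Measure flow in units of $1/48$, with 24 units of each type. Place the block $b\parallel g$ in series with the block $e_1\parallel e_2\parallel e_3$, and put an edge $f$ in parallel with the result.

| Edge | Latency | Access | Flow $\bar x$ | Flow $x$ |
|---|---|---|---|---|
| $b$ | $0$ | altruists | 24 altruistic | 18 altruistic |
| $g$ | $c_0+c_1z^{134}$ | both | 23 selfish | 24 selfish |
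| $e_1$ | $135$ | both | none | 18 altruistic |
| $e_2$ | $(z/24)^{134}$ | both | 24 altruistic | 24 selfish |
| $e_3$ | $1$ | selfish | 23 selfish | none |
| $f$ | $5z^2/4$ | both | 1 selfish | 6 altruistic |

Choose $c_0,c_1$ so that $\ell_g(23)=1/4$ and $\ell_g(24)=44$. Both are positive because $(24/23)^{134}>176$.

In $\bar x$, the two types have latencies $5/4$ and $1$, and neither has a faster path. In $x$, selfish traffic has latency $45$ on $(g,e_2)$, and the paths $(g,e_3)$ and $f$ also have latency $45$. Altruists face marginal cost $135$ on each of $(b,e_1)$, $(b,e_2)$ and $f$, and more on paths through $g$. Thus both flows are Nash flows of their games, and
$$\frac{\mathcal L(x)}{\mathcal L(\bar x)}=\frac{30\cdot45+18\cdot135}{24\cdot\frac54+24}=70 .$$

Theorem 1 and Corollary 1 of [4] would bound this ratio by $68$. Their proof uses the claim [4, Lemma 4] that selfish traffic is never worse off in $x$ than in $\bar x$. That claim fails under unequal access: here selfish latency rises 36-fold.

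Our main result gives the true rate of growth. The function $\cosh u-u\sinh u$ decreases from $1$ to $-\infty$ on $[0,\infty)$, so there is a unique $u(r)>0$ with
$$\cosh u(r)-u(r)\sinh u(r)=1-2r. \tag{1}$$

**Theorem 1.** *For every fixed $r^{\rm s}\in(0,1)$, as $\gamma\to\infty$,*
$$\ln \mathrm{PI}(\mathcal G(\gamma),r^{\rm s})=\Big(\frac{u(r)}2+o(1)\Big)\sqrt{\gamma\ln\gamma}.$$

The coefficient $u(r)/2$ increases with $r$. It is asymptotic to $\sqrt r$ as $r\to0$ and is about $0.5998$ at $r=1/2$. So two qualitative conclusions of [4] survive at leading order: the two types play symmetric roles, and an even split is worst.

The rate has an informal explanation. To raise a latency by a factor $B$, an edge needs a relative load increase of at least about $\varepsilon=(\ln B)/\gamma$. Each round trip of the harm between the types uses up mass of order $\varepsilon$ from both, so there are of order $1/\varepsilon$ round trips. Each multiplies costs by about $\sqrt\gamma$. Hence $\ln B$ is of order $\gamma\ln\gamma/\ln B$.

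For polynomials the growth is slower, but still faster than any power of $p$.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for every fixed $r^{\rm s}\in(0,1)$ and all sufficiently large integers $p$,*
$$\tfrac16\sqrt{pr\ln(1/r)}\ \le\ \ln\mathrm{PI}(\mathcal G^p,r^{\rm s})\ \le\ C_0\sqrt{pr\ln(1/r)}.$$

**Corollary 1.** *Theorems 1 and 2 also hold with $\mathrm{PoA}$ in place of $\mathrm{PI}$, after enlarging $C_0$.*

*Proof.* Since $\ell\le(z\ell)'\le\gamma\ell$, the potential lies between $\mathcal L/\gamma$ and $\mathcal L$. Thus $\mathcal L(\bar x)$ is at most $\gamma$ times optimal, and $\mathrm{PI}\le\mathrm{PoA}\le\gamma\,\mathrm{PI}$. ∎

By comparison, the all-selfish price of anarchy for polynomials is $\Theta(p/\ln p)$ [13]. Our last result shows that compounding appears on graphs of fixed size, and that it requires each type to have a road that the other cannot use.

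**Proposition 1.** *Fix $r^{\rm s}\in(0,1)$.*

*(a) For each $n\ge1$ there is a series-parallel graph with $6n+1$ edges on which problems in $\mathcal G(\gamma)$ attain $\mathcal L(x)/\mathcal L(\bar x)=\Omega(\gamma^{n-1})$ as $\gamma\to\infty$.*

*(b) If a problem in $\mathcal G(\gamma)$ has $E^{\rm a}\subseteq E^{\rm s}$ or $E^{\rm s}\subseteq E^{\rm a}$, then $\mathcal L(x)\le(2\gamma/r)\,\mathcal L(\bar x)$.*

The example of [4] has nested road sets, so the order $\gamma$ in (b) is tight.

## 4 Proofs of the Main Results

### 4.1 Overview

The proofs use four lemmas.

1. Lemma 1 shows that a large cost forces an increase in flow.
2. Lemma 2 is an induction principle for subnetworks on which two costs are large at once.
3. Lemma 3 iterates these facts and gives the upper bounds.
4. Lemma 4 builds the networks that give the lower bounds.

We state them here, prove them in Section 4.2, and choose their parameters in Section 4.3.

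Fix a problem in $\mathcal G(\gamma)$, flows $x$ and $\bar x$, and a binary series-parallel decomposition. Call the subnetworks in the decomposition *components*. Each component has a *flow vector* $(s,a,\bar s,\bar a)$, listing the selfish and altruistic masses that cross it in $x$ and in $\bar x$. Flow vectors add in parallel and agree in series.

We also give each component nonnegative *labels* $S,A,W$, which add in series and agree in parallel. Let $d(H)\in[0,\infty]$ be the least latency in $x$ of a path across $H$ that is accessible to selfish traffic. Set $S=d$ on the whole network and work downward. Parallel parts inherit the label. Series parts split it into nonnegative amounts with $S(H_i)\le d(H_i)$. Because used paths are shortest, $S(H)=d(H)$ whenever selfish traffic crosses $H$.

Define $A$ in the same way from the altruists' marginal costs in $x$. Define $\bar S,\bar A$ from the two types' latencies in $\bar x$, and put $W=\bar S+\bar A$. On an edge $e$ we then have:

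- If $e\in E^{\rm s}$, then $S\le\ell_e(x_e)$, with equality if $s>0$.
- If $e\in E^{\rm a}$, then $A\le\ell^{\rm mc}_e(x_e)$, with equality if $a>0$.
- If $\bar x_e>0$, then $\ell_e(\bar x_e)\le W$.

On the whole network,
$$\mathcal L(x)\le\max\{S,A\},\qquad \mathcal L(\bar x)\ge rW. \tag{2}$$

Given $\rho>1$, write $P=s-\rho\bar s$ and $Q=a-\rho\bar a$. Given $M\ge2$, let $\beta=1/2$. For problems in $\mathcal G^p$ we may take $\beta=\ln M$ instead.

**Lemma 1.** *Let $\rho>1$ and $M\ge\rho^p$.*

*(a) On every component, $P<0$ implies $S\le A+MW$, and $Q<0$ implies $A\le\gamma S+\gamma MW$.*

*(b) An edge with $S>MW$ and $A>\gamma MW$ has $P+Q\ge0$.*

*(c) If $M\ge2$ and an edge as in (b) also has $P<0$ and $A<kS$, then $x_e\ge(1+\beta/k)\bar x_e$.*

Let $U,V$ be linear forms in the labels. A *junction* is a series composition of $H_1$ and $H_2$, in either order, such that $U(H_1)>0\ge V(H_1)$ and $V(H_2)>0\ge U(H_2)$.

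**Lemma 2.** *Let $F$ be a linear form in the flow vector. If $F\ge0$ at every junction and on every edge with $U,V>0$, then $F\ge0$ on every component with $U,V>0$.*

Say that $F$ is *valid above $M$* if $F\ge0$ on every component with $\min\{S,A\}>MW$. Given weights $w_{\rm s},w_{\rm a}\ge0$ with sum $w>0$, define for $i,j\ge0$
$$F_{i,j}=w_{\rm s}s+w_{\rm a}a+iP+jQ .$$

**Lemma 3.** *For each $\delta\in(0,1/2]$ there is a constant $C\ge1$ with the following property. Let $n\ge1$ be an integer, $1<\rho\le1+1/n$, $M\ge\max\{2,\rho^p\}$ and $\mu\ge0$. If $F_{\mu,\mu}$ is valid above $M$, then $F_{\mu',\mu'}$ is valid above $M'$, where*
$$\mu'=\mu+(1-\delta)nw,\qquad \ln M'=\ln M+C\ln^2\gamma+n\ln\Big(C\Big(1+\frac{\gamma}{\beta n}\Big)\Big).$$

For the lower bounds, a *shape* is a nonnegative, nondecreasing, convex, continuously differentiable function $\varphi$ on $[0,\infty)$ with $\varphi(1)=1$ and $\varphi^{\rm mc}\le\gamma\varphi$.

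**Lemma 4.** *Let $\varphi$ be a shape with $\kappa:=\varphi^{\rm mc}(1)\le\gamma/4$, and put $R=2\gamma/\kappa$. For $1\le i\le n$, let $\rho_i,\tau_i>1$ satisfy*
$$\max\{\rho_i^{-p},\ \varphi(1/\tau_i)\}\le 1/(4R^i). \tag{3}$$
*Suppose that $s_i,a_i,\bar s_i,\bar a_i$ $(0\le i\le n)$ are positive increasing sequences with $s_n=\bar s_n=r^{\rm s}$, $a_n=\bar a_n=r^{\rm a}$, $s_0+a_0\ge\frac34(\bar s_0+\bar a_0)$, and*
$$\begin{aligned}s_{i-1}&=\rho_i\bar s_{i-1},& a_i-a_{i-1}&=\tau_i(\bar s_i-\bar s_{i-1}),\\ a_i&=\rho_i\bar a_{i-1},& s_i-s_{i-1}&=\rho_i(\bar a_i-\bar a_{i-1}).\end{aligned} \tag{4}$$
*Then some problem in $\mathcal G(\gamma)$, on a graph with $6n+1$ edges that depends only on $n$, has*
$$\frac{\mathcal L(x)}{\mathcal L(\bar x)}\ge\frac{r^{\rm s}(R/4)^n}{4\gamma(2n+1)} .$$
*If $p$ is an integer and $\varphi$ is a monomial, the problem lies in $\mathcal G^p$.*

### 4.2 Proofs of Supporting Lemmas

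*Proof of Lemma 1.* Since $z\ell'\le p\ell$, the function $\ell(z)/z^p$ is nonincreasing. Together with monotonicity of $\ell$, this shows that on an edge,
$$x_e<\rho\bar x_e\quad\Longrightarrow\quad \ell_e(x_e)\le\rho^p\ell_e(\bar x_e)\le MW. \tag{5}$$

(a) Consider an edge with $P<0$. Then $\bar s>0$, so $e\in E^{\rm s}$ and $S\le\ell_e(x_e)$. If $a>0$, then $\ell_e(x_e)\le A$. If $a=0$, then $x_e=s<\rho\bar x_e$, and (5) applies.

Similarly, an edge with $Q<0$ has $A\le\gamma\ell_e(x_e)$. Here $\ell_e(x_e)=S$ if $s>0$, and (5) applies if $s=0$.

Both claims extend to components by induction. In series, add the inequalities of the two parts. In parallel, some part also has $P<0$ (respectively $Q<0$), and it has the same labels.

(b) If $P+Q<0$, then $\bar x_e>0$, so $e$ lies in $E^{\rm s}$ or $E^{\rm a}$. By (5), either $S\le MW$ or $A\le\gamma MW$.

(c) By (b) we have $Q>0$, so $a>0$ and $A=\ell_e^{\rm mc}(x_e)$. Since $\bar s>0$, we have $\ell_e(x_e)\ge S>M\ell_e(\bar x_e)$. Hence $x_e>\bar x_e>0$ and $x_e\ell'_e(x_e)<k\ell_e(x_e)$. Convexity gives
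$$\tfrac12\ell_e(x_e)\le(x_e-\bar x_e)\ell_e'(x_e)\le\Big(\frac{x_e}{\bar x_e}-1\Big)k\,\ell_e(x_e),$$
which is the claim for $\beta=1/2$. For a polynomial with nonnegative coefficients, $z\ell'(z)/\ell(z)$ is nondecreasing. Therefore $\ln M\le k\ln(x_e/\bar x_e)\le k(x_e/\bar x_e-1)$. ∎

*Proof of Lemma 2.* Use induction on a component with $U,V>0$. If it is a parallel composition, both parts have $U,V>0$, and their flow vectors add. If it is a series composition, either it is a junction or one part has $U,V>0$. That part has the same flow vector as the component. ∎

*Proof of Lemma 3.* Scale so that $w=1$. Clearly $F_{i,j}\ge0$ when $P,Q\ge0$. Also,
$$P+Q\ge0\ \text{ and }\ -w_{\rm s}\le i-j\le w_{\rm a}\quad\Longrightarrow\quad F_{i,j}\ge0. \tag{6}$$
Indeed, for $i\ge j$ we have $F_{i,j}\ge i(P+Q)+w_{\rm a}a-(i-j)Q$, and $Q\le a$. The other case is symmetric.

Put $N=2/\delta\ge4$, $J=\lceil\log_2\gamma\rceil$ and $\mu_t=\mu+(1-\delta)t$. Define $\sigma_0=2M$ and $\sigma_{t+1}=g_t\sigma_t$, where
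$$g_t=\begin{cases}2N\gamma& \text{if } t<2J+2,\\ 2N\big(1+34\gamma/(\beta t)\big)&\text{if } t\ge2J+2.\end{cases}$$
We prove three statements about all components, for $0\le t\le n$.

- $(\mathrm I_t)$ If $S>\sigma_tW$ and $P<0\le Q$, then $F_{\mu_t,\mu_t}\ge0$.
- $(\mathrm{II}_t)$ If $S>\sigma_tW$ and $A>2\gamma\sigma_tW$, then $F_{\mu_t,j}\ge0$ for all $j\in[\mu_t,\mu_t+w_{\rm s}]$.
- $(\mathrm{III}_t)$ If $A>2\gamma\sigma_tW$ and $Q<0$, then $F_{\mu_t,\mu_t+w_{\rm s}}\ge0$.

In $(\mathrm I_0)$, Lemma 1(a) gives $A\ge S-MW>MW$, so the hypothesis of the lemma applies.

**Step 1: $(\mathrm I_t)$ implies $(\mathrm{II}_t)$ and $(\mathrm{III}_t)$.** Apply Lemma 2 with $U=S-\sigma_tW$ and $V=A-2\gamma\sigma_tW$. Edges are covered by Lemma 1(b) and (6).

At a junction, $H_2$ has $A>\gamma S+\gamma MW$, so $Q\ge0$ by Lemma 1(a). If $P\ge0$, there is nothing to prove. Otherwise $(\mathrm I_t)$ applies to $H_1$ and gives $F_{\mu_t,j}\ge F_{\mu_t,\mu_t}\ge0$. This proves $(\mathrm{II}_t)$.

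Under the hypotheses of $(\mathrm{III}_t)$, Lemma 1(a) gives $S>\sigma_tW$. So $(\mathrm{III}_t)$ follows from $(\mathrm{II}_t)$.

**Step 2: for $t<n$, the statements $(\mathrm{III}_0),\dots,(\mathrm{III}_t)$ imply $(\mathrm I_{t+1})$.** Write $\sigma=\sigma_{t+1}$. Let $L=0$ if $t<2J+2$, and $L=J$ otherwise. For $0\le l\le L$ put $\alpha_l=2\gamma\sigma_t(2N)^{-l}$, and put $\alpha_{-1}=\infty$. Every $g_{t'}$ is at least $2N$, and $g_tN^L\ge4\gamma$. Hence
$$\alpha_l\ge2\gamma\sigma_{t-l}\ge\gamma M,\qquad 2^{-L}\sigma\ge2\alpha_L. \tag{7}$$
Let $\mathcal R_l$ be the set of components on which both of the forms
$$U_l=S-2^{-l}\sigma\,(W+A/\alpha_{l-1}),\qquad V_l=A-\alpha_lW$$
are positive. These sets have a covering property:
$$P<0,\ \ S>2^{-l}\sigma W,\ \ A\le\alpha_lW\quad\Longrightarrow\quad\text{the component lies in some }\mathcal R_{l'}\text{ with } l<l'\le L. \tag{8}$$
To see this, note that Lemma 1(a) and (7) give $A\ge S-MW>\alpha_LW$. Let $l'$ be the least index with $A>\alpha_{l'}W$. Then $l'>l$ and $A\le\alpha_{l'-1}W$, so $U_{l'}\ge S-2^{1-l'}\sigma W>0$.

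Now define
$$i_0=\mu_{t+1},\qquad i_l=\mu_t+N^l\ \ (l\ge1),\qquad j_l=\max\{0,\ \mu_{t-l}+w_{\rm s}-\delta\}.$$
The second argument of the maximum can be negative only when $t=0$. We claim that
$$F_{i_l,j_l}\ge0\ \text{ on }\mathcal R_l. \tag{9}$$
We prove this by downward induction on $l$, applying Lemma 2 to $U_l,V_l$.

*Edges.* By (7) and Lemma 1(b), an edge in $\mathcal R_l$ has $P+Q\ge0$. For $l=0$ we have $0\le i_0-j_0\le w_{\rm a}$, so (6) applies.

Let $l\ge1$. Then $t\ge2l+2$, which gives $j_l\ge t/4$. Also $0\le i_l-j_l\le N^l+l\le2N^l$. If $P\ge0$, then $F_{i_l,j_l}\ge j_l(P+Q)\ge0$. If $P<0$, note that $U_l>0$ gives $A<kS$ with
$$k=\frac{2^l\alpha_{l-1}}\sigma=\frac{4\gamma N^{1-l}}{g_t}\le\frac{\beta t}{17N^l}.$$
Lemma 1(c) and $\rho\le1+1/t$ now yield
$$x_e\ge\Big(1+\frac{17N^l}t\Big)\bar x_e\ge\Big(1+\frac1t\Big)\Big(1+\frac{8N^l}t\Big)\bar x_e\ge\rho\,\frac{i_l}{j_l}\,\bar x_e .$$
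Hence $F_{i_l,j_l}\ge j_lx_e-\rho i_l\bar x_e\ge0$.

*Junctions.* Put $(i^*,j^*)=(\mu_{t-l},\,\mu_{t-l}+w_{\rm s})$. The two parts of a junction have the same flow vector, and each tells us something about it.

- If $Q<0$, then (7) and $(\mathrm{III}_{t-l})$, applied to $H_2$, give $F_{i^*,j^*}\ge0$.
- If $P<0$, then (8) and the induction hypothesis, applied to $H_1$, give $F_{i_{l'},j_{l'}}\ge0$ for some $l'>l$.

The case $P,Q\ge0$ is immediate. If $Q<0\le P$, use the first fact with $i_l\ge i^*$ and $j_l\le j^*$. If $P<0\le Q$, use the second with $i_l\le i_{l'}$ and $j_l\ge j_{l'}$.

Finally, suppose $P,Q<0$. Let $d=l'-l$, and average the two inequalities with weights $1-\delta/d$ and $\delta/d$. Since $j^*-j_{l'}=(1-\delta)d+\delta\le d$ and $N^d/d\ge N$, we obtain $F_{i,j}\ge0$ for a pair with
$$j\ge j^*-\delta=j_l,\qquad i\ge i^*+\frac\delta dN^{l+d}\ge i^*+2N^l\ge i_l .$$
As $P,Q<0$, it follows that $F_{i_l,j_l}\ge F_{i,j}\ge0$. This proves (9).

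A component with $S>\sigma W$ and $P<0\le Q$ lies in $\mathcal R_0$ or, by (8), in some other $\mathcal R_l$. Since $i_l\ge\mu_{t+1}\ge j_l$, it has $F_{\mu_{t+1},\mu_{t+1}}\ge F_{i_l,j_l}\ge0$. This is $(\mathrm I_{t+1})$.

**Step 3: the final threshold.** By $(\mathrm{II}_n)$, the form $F_{\mu_n,\mu_n}$ is valid above $2\gamma\sigma_n$. Using $1+c/t\le(n/t)(1+c/n)$ for $1\le t\le n$, and $n^n/n!\le e^n$, we get
$$2\gamma\sigma_n\le4\gamma M(2N\gamma)^{2J+2}\Big[2Ne\Big(1+\frac{34\gamma}{\beta n}\Big)\Big]^n .$$
This is at most $M'$ for a constant $C$ that depends only on $\delta$. ∎

*Proof of Lemma 4.* **Network and flows.** A *gate* is a pair of parallel edges, one reserved for each type. Start with a single shared edge $H_0$. To form $H_t$, put a gate in series with $H_{t-1}$, and then put a shared edge, the *rung*, in parallel with the result. The network is $H_{2n}$.

Route $(s_0,a_0,\bar s_0,\bar a_0)$ across $H_0$. Round $i$ consists of stages $2i-1$ and $2i$, whose rungs carry the following flows.

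| Stage | Rung flow in $x$ | Rung flow in $\bar x$ |
|---|---|---|
| $2i-1$ | $a_i-a_{i-1}$ altruistic | $\bar s_i-\bar s_{i-1}$ selfish |
| $2i$ | $s_i-s_{i-1}$ selfish | $\bar a_i-\bar a_{i-1}$ altruistic |

By (4), the ratio of the load in $x$ to the load in $\bar x$ is $\tau_i$ on rung $2i-1$. It is $\rho_i$ on rung $2i$, on the selfish edge of gate $2i-1$, and on the altruistic edge of gate $2i$. Give the first of these four edges the shape $\varphi$, and the other three the shape $z^p$. The remaining gate edges have constant latency $1$, and $H_0$ has latency $z/(\bar s_0+\bar a_0)$.

**Latency functions.** Consider an edge with shape $\psi$ and loads $\bar x_e<x_e$. Put $\theta=\psi(\bar x_e/x_e)$, and let
$$\ell_e(z)=c-\lambda\theta+\lambda\psi(z/x_e),$$
where $c=1$ on a gate and $c=t+1$ on rung $t$. In round $i$, condition (3) gives $\theta\le1/(4R^i)$. So $\ell_e$ is admissible for every $\lambda\in[0,4R^i]$. It satisfies
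$$\ell_e(\bar x_e)=c,\qquad \ell_e(x_e)=c+\lambda(1-\theta),\qquad \ell_e^{\rm mc}(x_e)=c+\lambda(\psi^{\rm mc}(1)-\theta).$$
In $\bar x$, every path across $H_t$ has latency $t+1$. Thus $\bar x$ is a homogenized Nash flow, with $\mathcal L(\bar x)=2n+1$.

We choose the values $\lambda$ so that, in $x$, every selfish path across $H_t$ has latency $t+1+\xi_t$ and every altruistic path has marginal cost $t+1+\eta_t$. This makes $x$ a Nash flow. Every rung has more load in $x$ than in $\bar x$, so the load ratio on $H_0$ lies in $[3/4,1]$. Hence $\xi_0\in[-1/4,0]$ and $\eta_0\in[1/2,1]$.

At an odd stage, keep $\eta_t=\eta_{t-1}$. Choose $\lambda$ on the rung to match this marginal cost, which gives
$$\xi_t=\eta_{t-1}\frac{1-\theta}{\kappa-\theta}\in\Big[\frac{\eta_{t-1}}{2\kappa},\frac{\eta_{t-1}}\kappa\Big].$$
The selfish gate edge supplies the difference $\xi_t-\xi_{t-1}$.

At an even stage, keep $\xi_t=\xi_{t-1}$. Choose $\lambda$ on the rung to match this latency, which gives
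$$\eta_t=\xi_{t-1}\frac{\gamma-\theta}{1-\theta}\in[\gamma\xi_{t-1},2\gamma\xi_{t-1}].$$
The altruistic gate edge supplies the difference $\eta_t-\eta_{t-1}$.

These differences are nonnegative because $\xi_0\le0$ and $\gamma/(2\kappa)\ge2$. Each round multiplies $\eta$ by a factor in $[R/4,R]$, so $\frac12(R/4)^i\le\eta_{2i}\le R^i$. Each $\lambda$ in round $i$ is at most twice the amount that it must supply, and that amount is at most $R^i+1/4$. So every $\lambda$ lies in $[0,4R^i]$, as required. Finally,
$$\mathcal L(x)\ge r^{\rm s}\xi_{2n}\ge r^{\rm s}\eta_{2n}/(2\gamma)\ge r^{\rm s}(R/4)^n/(4\gamma).\qquad ∎$$

### 4.3 Completing the Proofs

Write $\omega=\sqrt{(\ln\gamma)/\gamma}$. We first record one observation for the upper bounds and one for the lower bounds.

**From a valid form to an upper bound.** Suppose that a form is valid above some $M>1$ but is negative on the whole network. Then $\min\{S,A\}\le MW$ there. The whole network has $P,Q<0$ for $\rho=M^{1/p}$, so Lemma 1(a) gives $\max\{S,A\}\le2\gamma MW$. By (2),
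$$\mathcal L(x)\le(2\gamma M/r)\,\mathcal L(\bar x). \tag{10}$$
The initial form will always be the flow of a minority type in $x$. That is, this type has weight $1$, the other has weight $0$, and $\mu=0$. This form is valid above every $M$.

**Solving (4).** We always take $\rho_{i-1}=q\rho_i$ and $\tau_i=(1+h)\rho_i$, with constants $q\le1$ and $h>0$. Equations (4) determine the sequences backward from $i=n$. Put
$$m_i=\rho_i(\bar s_i+\bar a_i)-(s_i+a_i),\qquad v_i=\rho_i\bar a_i-a_i .$$
Then $m_n=\rho_n-1$ and $v_n=r^{\rm a}m_n$, and substitution gives
$$\begin{aligned}s_{i-1}&=s_i-v_i,& m_{i-1}&=(1+h)m_i-(1-q)(a_i+s_{i-1}),\\ a_{i-1}&=a_i-(1+h)m_i,& v_{i-1}&=m_{i-1}+(1-q)s_{i-1}.\end{aligned} \tag{11}$$
Moreover, $\bar s_i-\bar s_{i-1}=m_i/\rho_i$, $\ \bar a_i-\bar a_{i-1}=v_i/\rho_i$, and $\bar s_0+\bar a_0\le s_0+a_0+(1+h)m_1$. The conditions of Lemma 4 on the four sequences therefore hold whenever
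$$\text{all } s_i,a_i,m_i\text{ are positive}\quad\text{and}\quad 3(1+h)m_1\le s_0+a_0. \tag{12}$$

One simple case suffices for two of our results. Suppose $q=1$ and $\rho_i=1+\varepsilon$, with
$$n\varepsilon\le r/8,\qquad (1+h)^n\le e. \tag{13}$$
Then $0<v_i\le m_i$ and $(1+h)m_i\le e\varepsilon$ for $i\ge1$. So each of $s$ and $a$ falls by at most $er/8$ in total. Since $3e\varepsilon\le3e/16<1-e/8\le s_0+a_0$, condition (12) holds.

*Proof of Theorem 1, upper bound.* Fix $u>u(r)$, a small $\delta>0$, and a large integer $K$. Put $\nu=u/K$ and $n=\lceil\nu/\omega\rceil$. With $\beta=1/2$, the increment $b=\ln M'-\ln M$ in Lemma 3 satisfies
$$b\sim\tfrac12n\ln\gamma\sim\tfrac12\nu\omega\gamma .$$
For $1\le k\le K+1$, set $M_k=e^{kb}$ and $\rho_k=e^{kb/p}$. For $k\le K$ we have $n(\rho_k-1)\to k\nu^2/2\le u\nu/2$. This is less than $1$ for large $K$, so Lemma 3 is applicable when $\gamma$ is large.

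Apply Lemma 3 for $k=1,\dots,K$, with parameters $M_k$ and $\rho_k$. After each application, rewrite the form in terms of $\rho_{k+1}$. With $q=e^{-b/p}$, the identity
$$s+a-\rho_k(\bar s+\bar a)=q\big(s+a-\rho_{k+1}(\bar s+\bar a)\big)+(1-q)(s+a)$$
adds $(1-q)\mu$ to each weight and replaces $\mu$ by $q\mu$. The minority type's weight therefore always exceeds the other weight by $1$.

Put $y=\omega\mu$, and note that $1-q\sim\nu\omega/2$. In the limit $\gamma\to\infty$, each application followed by rewriting acts by
$$y\leftarrow y+(1-\delta)\nu w,\qquad\text{and then}\qquad w\leftarrow w+\nu y,$$
starting from $(w,y)=(1,0)$. After $K$ steps, we have a form that is valid above $M_{K+1}$. Its value on the whole network is
$$\frac{w-(1-2r)}2-\mu(\rho_{K+1}-1)\ \longrightarrow\ \frac{w-(u+\nu)y-(1-2r)}2\qquad(\gamma\to\infty).$$

As $K\to\infty$ and $\delta\to0$, the final pair $(w,y)$ tends to $(\cosh u,\sinh u)$. Since $u>u(r)$, equation (1) shows that the limit above is negative for all large $K$ and small $\delta$. None of these quantities depends on the instance. By (10),
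$$\ln\mathrm{PI}\le(K+1)b+\ln(2\gamma/r)=\Big(\frac{u+\nu}2+o(1)\Big)\sqrt{\gamma\ln\gamma}.$$
Let $K\to\infty$ and then $u\downarrow u(r)$. ∎

*Proof of Theorem 1, lower bound.* Let $\varphi_0(z)=z^p$ for $z\le1$, and $\varphi_0(z)=1+p(z-1)$ for $z\ge1$. For $h>0$, the function
$$\varphi(z)=\frac{\varphi_0((1+h)z)}{\varphi_0(1+h)}\quad\text{is a shape with}\quad\kappa=1+\frac{p(1+h)}{1+ph}. \tag{14}$$
It satisfies $\varphi(1/\tau_i)\le\rho_i^{-p}$ when $\tau_i=(1+h)\rho_i$.

Fix $0<u<u(r)$. Take $h=\gamma^{-1/2}$, $n=\lfloor u/\omega\rfloor$ and $\rho_i=(4R^i)^{1/p}$, so that (3) holds and $q=R^{-1/p}$. Then
$$R\sim2\sqrt\gamma,\qquad 1-q\sim\omega^2/2,\qquad h=o(\omega),\qquad m_n\sim u\omega/2 .$$

Let $Z_i=(s_i,a_i,m_i/\omega)$. The first step of (11) changes this vector by $o(1)$. Every later step multiplies it by the same matrix $I+\omega B+o(\omega)$, where
$$B(s,a,m)=\big(-m,\,-m,\,-(s+a)/2\big).$$
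Hence $Z_{n-j}=e^{j\omega B}(r^{\rm s},r^{\rm a},u/2)+o(1)$, uniformly for $0\le j\le n$. Writing $t=j\omega\in[0,u]$ and $X(t)=\cosh t-u\sinh t$, the main term equals
$$\Big(r^{\rm s}-\frac{1-X(t)}2,\ \ r^{\rm a}-\frac{1-X(t)}2,\ \ \frac{u\cosh t-\sinh t}2\Big).$$

The last coordinate, which is $-X'(t)/2$, is positive on $[0,u]$ because $\tanh t<u$ there. So $X(t)\ge X(u)>1-2r$, and the first two coordinates are positive as well. Since $m_1=O(\omega)$, condition (12) holds for large $\gamma$. Lemma 4 gives
$$\ln\mathrm{PI}\ge n\ln(R/4)-O(\ln\gamma)=\Big(\frac u2+o(1)\Big)\sqrt{\gamma\ln\gamma}.$$
Let $u\uparrow u(r)$. ∎

*Proof of Theorem 2.* For the upper bound, apply Lemma 3 once, with
$$\varepsilon=\sqrt{r\ln(1/r)/p},\quad \rho=1+\varepsilon,\quad M=\rho^p,\quad\beta=\ln M,\quad\delta=\tfrac14,\quad n=\Big\lceil\frac{3r}{2\varepsilon}\Big\rceil .$$
Its hypotheses hold for large $p$, since $n\varepsilon\to3r/2<1$. On the whole network, the resulting form has value $r-\frac34n\varepsilon<0$. Since $\gamma/(\beta n)\to2/(3r)$, we have for large $p$
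$$\ln M'\le p\varepsilon+C\ln^2\gamma+n\ln\big(C(1+1/r)\big).$$
For large $p$, the right side is at most an absolute constant times $\sqrt{pr\ln(1/r)}$. Now apply (10).

For the lower bound, put $D=8/r$ and $\varphi(z)=z^{\lceil p/D\rceil}$, so that $R\to16/r$. Take
$$n=\Big\lfloor\tfrac13\sqrt{pr/\ln(16/r)}\Big\rfloor,\qquad \rho_i=1+\varepsilon=(4R^n)^{1/p},\qquad \tau_i=\rho_i^{D}.$$
Then (3) holds, and $n\varepsilon\to r/9$. For large $p$ we thus have $n\varepsilon\le r/8$ and $(1+h)^n\le e^{Dn\varepsilon}\le e$, which is (13). Since $\ln(4/r)\ge\frac35\ln(16/r)$, Lemma 4 gives
$$\ln\mathrm{PI}\ge(1+o(1))\,n\ln(4/r)\ge\big(\tfrac15+o(1)\big)\sqrt{pr\ln(16/r)}.\qquad ∎$$

*Proof of Proposition 1.* (a) Take $h=\varepsilon=r/(8n)$, $\rho_i=1+\varepsilon$, and the shape (14). Then (13) holds and $\kappa\le2+1/h$, so $R=\Theta(\gamma)$. Condition (3) holds for large $\gamma$, and Lemma 4 gives the claim.

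(b) Suppose $E^{\rm a}\subseteq E^{\rm s}$. We claim that $S\le W$ on every component with $s+a\le\bar s+\bar a$ and $\bar s+\bar a>0$. An edge with this property lies in $E^{\rm s}$, so $S\le\ell_e(x_e)\le\ell_e(\bar x_e)\le W$. The property passes to both parts of a series composition and to at least one part of a parallel composition, so the claim follows by induction.

On the whole network, Lemma 1(a) with $M=\rho^p\downarrow1$ then gives $A\le2\gamma W$. If instead $E^{\rm s}\subseteq E^{\rm a}$, the same argument gives $A\le\gamma W$, and then $S\le(\gamma+1)W$. In both cases (2) completes the proof. ∎

## 5 Conclusions

On series-parallel networks in which each type has reserved roads, the harm of partial altruism can pass back and forth between the types. We have determined the leading term of the logarithm of the resulting perversity index for convex latencies, and its order for polynomials. For a planner, the results separate two kinds of access policy: nested road sets keep the worst case linear in steepness, while reserving roads for both types allows stretched-exponential growth.

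These are worst-case statements about Nash flows for steep latency functions, and we have not studied which Nash flow a learning process would select. The leading constant for polynomials, the exact index at small degrees, and the case of three or more road sets remain open.
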